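\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Okey}{\Omega_{\mathrm{key}}}

\title{A Local Occam's Razor: Heteroskedastic and Imbalanced Learning with a Uniform Description-Length Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a dataset mixes frequent clean groups with rare noisy ones, a uniform regularizer tends to underfit the former or overfit the latter. The usual remedy is to make the regularizer depend on the data. We prove that this dependence is not statistically necessary. For i.i.d.\ finite-precision data and a bounded exp-concave loss, consider a ReLU network that globally minimizes the training loss plus a fixed multiple of its Kolmogorov complexity. Simultaneously on every group of inputs, its risk exceeds that of any competitor by at most $O((k+\log(nb))/n_G)$. Here $k$ is the description length of the group and the competitor, $n_G$ of the $n$ examples lie in the group, and an example has $b$ bits. The noise and complexity of the remaining data play no role. Likewise, the simplest interpolating classifier generalizes on every simple clean group, however much noise it memorizes elsewhere. Kolmogorov complexity is uncomputable, so we also construct a code with a polynomial-time decoder that has the first guarantee, with $k$ measured in plain bits. In contrast, on one explicit distribution with the squared loss, weight decay and parameter counting leave a constant excess risk on one of two groups, for every strength and every architecture with a dense input layer. We do not give an efficient training algorithm.
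\end{abstract}

\section{Introduction}

Large training sets are made of groups that differ in size and in label noise, and one model has to serve all of them. \citet{cao2021} argue, from a one-dimensional calculation and from experiments, that one regularization strength cannot do so. A weak penalty overfits the rare and noisy groups, and a strong penalty underfits the frequent and clean ones. Their method, HAR, partitions the data, estimates the density and uncertainty of each part with a pilot model, and regularizes each part separately. This raises a basic question. \emph{Must the regularizer depend on the data, or can one penalty, fixed in advance, regularize every group correctly?}

Classical theory does not answer this question. Occam's razor \citep{blumer1987} and the theory of minimum description length \citep{barron1991} bound the average error by the complexity of the whole model divided by $n$. On a group with $n_G$ examples, they give the complexity of the whole model divided by $n_G$. This is vacuous for a rare group inside a hard task, even if the target is constant on that group.

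Underfitting is the easier half of the problem. A network that is poor on a simple group can be repaired by a small patch, so it cannot minimize a size-regularized loss \citep{blasiok2024}. The difficulty is overfitting. A large model that the frequent groups have paid for can have exponentially many variants with the same penalty and the same loss on those groups. The noisy labels of a rare group then choose among these variants for free.

We show that this obstruction defeats the standard penalties, and that it disappears under a sufficiently good code. If many models of a given description length fit the frequent groups equally well, then one of them has a shorter description. Consequently there are few near-minimizers, whatever the data. Seen from any one group, the loss on all the other examples plus the penalty acts as a valid code length. The rest of the dataset thus supplies the adaptive regularizer, and no group has to be named.

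We make three contributions. (i) For finite-precision data and bounded exp-concave losses, we prove that minimum description length satisfies an oracle inequality with leading constant one and a fast rate on all groups at once (Theorem~\ref{thm:main}). We also prove a group-wise Occam's razor for interpolating classifiers (Theorem~\ref{thm:occam}). (ii) We obtain the oracle inequality for a fixed code with a polynomial-time decoder (Theorem~\ref{thm:key}). (iii) We prove that size-like and norm-like regularizers fail on a two-group problem for every choice of strength (Theorem~\ref{thm:lower}). All results concern global minimizers or near-minimizers, and groups are sets of inputs.

\section{Uniform Regularization for Heteroskedastic Datasets}

\subsection{Background}

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\textbf{Data and networks.} An example is a pair $(x,y)\in[-1,1]^d\times[0,1]$ whose coordinates are multiples of $2^{-p}$. It fits in $b=(d+1)(p+2)$ bits. Our bounds depend on $b$ only through $\log b$. The training set $S$ consists of $n\ge2$ i.i.d.\ examples from an arbitrary distribution.

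A \emph{network} is a ReLU network on a directed acyclic graph, with dyadic weights and with its output clipped to $[0,1]$. Every table of dyadic values in $[0,1]$ on the finite input space is computed by some network. The \emph{plain encoding} of a network $f$ is a prefix-free list of its edges and biases, with fixed-width input addresses and with weights in binary fixed point. We denote its length by $|f|$.

\textbf{Groups and patches.} A \emph{group} is a network $G$, identified with the set $\{x:G(x)>0\}$. Groups may overlap. Let $n_G$ be the number of training inputs in $G$. We only consider groups with $n_G\ge1$.

A \emph{patch} $P=(G,g,\alpha)$ consists of a group, a network and a number $\alpha\in\{1/2,1\}$, and it takes $|G|+|g|+1$ bits to write down. The patched network $Pf$ equals $f$ outside $G$ and $(1-\alpha)f+\alpha g$ on $G$. To build it, note that $G(x)$ is a multiple of $2^{-p-|G|}$, so $\Gamma=\min(1,2^{p+|G|}G)$ is the indicator of the group. We set
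\[
Pf=(1-\alpha)f+\alpha\,(f-\Gamma)_++\alpha\,(g+\Gamma-1)_+ .
\]

\textbf{Losses.} A loss $\ell(a,y)$ takes values in $[0,1]$ and can be computed to any precision at dyadic arguments. It is \emph{exp-concave} if $a\mapsto e^{-\ell(a,y)}$ is concave on $[0,1]$. One example is the squared loss $(a-y)^2/2$. Another, for binary labels, is the cross-entropy with a floor $\iota\le1/4$. It reads $a$ as the probability $\iota+(1-2\iota)a$ and divides the negative log-likelihood by $\Lambda=\ln(1/\iota)$. The risk on a group is
\[
R_G(f)=\E[\ell(f(X),Y)\mid X\in G].
\]

\textbf{Uniform regularization.} For a dataset $D$, let $L_D(f)=\sum_{(x,y)\in D}\ell(f(x),y)$. We study the objective
\begin{equation}\label{eq:obj}
\mathrm{minimize}_f\quad L_S(f)+\lambda\,\Omega(f),
\end{equation}
where $\Omega$ and $\lambda$ depend on neither the sample nor its distribution. An \emph{$\varepsilon$-minimizer} is a network whose objective is within $\varepsilon\ge0$ of the minimum.

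\textbf{Description length.} Let $K(f)$ be the prefix Kolmogorov complexity of the plain encoding of $f$, that is, the length of a shortest self-delimiting program that prints it. Let $K(g\mid f)$ be the conditional version, and let $K(\ell)$ be the length of a shortest program for the loss. We use four standard facts \citep{livitanyi}: $\sum_f2^{-K(f)}\le1$; the strings with $K\le i$ can be enumerated given $i$; $K(f,g)\le K(f)+K(g\mid f)+O(1)$; and a fixed computable map increases $K$ by $O(1)$. In particular, $K(f)\le|f|+O(\log b)$. Unless stated otherwise, constants depend only on the universal machine and the encoding.

\subsection{Minimum Description Length on Every Group}

Our main theorem concerns the objective \eqref{eq:obj} with $\Omega=K$. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $\ell$ be exp-concave, $\Omega=K$ and $\lambda=16$. For every distribution, with probability at least $1-\delta$, every $\varepsilon$-minimizer $\hat f$ of \eqref{eq:obj} satisfies
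\[
R_G(\hat f)\le R_G(g)+\frac{C\big(K(G)+K(g)+K(\ell)+\log(nb/\delta)\big)+2\varepsilon}{n_G}
\]
simultaneously for all groups $G$ and all networks $g$.
\end{theorem}

The complexity of $\hat f$ does not appear, although it may be far larger than $n_G$. The competitor $g$ need not be close to the Bayes predictor, and the noise may depend on the input in any way. For comparison, a learner that is told the group, and only has to compete with the best of $2^k$ given predictors under the squared loss, has minimax excess risk of order $\min(1,k/n_G)$ \citep{tsybakov2003}.

\textbf{Dependence on density and uncertainty.} We specialize to the model of \citet{cao2021}, in any dimension. Let $X\in[0,1)^d$ and $\Pr[Y=1\mid X=x]=\sigma(h^\star(x))$, where $\sigma$ is the logistic function. The uncertainty at $x$ is $I(x)=\sigma'(h^\star(x))$, and we put $I_G=\sup_G I$. The learner rounds inputs down to $p=n$ bits and uses the cross-entropy with a floor $\iota\in[2^{-n},1/4]$ that is a power of two. Let $\hat h$ be the logit predicted by an exact minimizer in Theorem~\ref{thm:main}.

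\begin{corollary}\label{cor:rate}
With probability at least $1-\delta$, the following holds for all $\beta,B>0$ and all half-open dyadic cubes $G$ of side at least $1/n$. Suppose that on $G$ we have $\iota\le\sigma(h^\star)\le1-\iota$, and that $h^\star$ is a constant plus a function of $\beta$-H\"older norm at most $B$. Then
\[
\E_X\big[\min\{1,(\hat h-h^\star)^2(X)\}\mid X\in G\big]\le C_{\beta,B,d}\left[\Big(\frac{\Lambda}{n_GI_G}\Big)^{\frac{2\beta}{2\beta+d}}+\frac{\Lambda\log(n/\delta)}{n_GI_G}\right].
\]
\end{corollary}

Take $d=1$, $\beta=2$, and a fixed interval with density $q$ and uncertainty $I$. The leading term is $(nqI)^{-4/5}$, up to the factor $\Lambda^{4/5}$. The same dependence on $q$ and $I$ results from inserting the optimal strength of \citet{cao2021} into their asymptotic error formula. Here it is reached without knowing the partition, the density, the uncertainty or the smoothness.

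\textbf{Interpolating classifiers.} Now let the labels be binary, and let a network predict $1$ when its output is at least $1/2$. A \emph{simplest fit} to a dataset is a network of least $K$ among those with the fewest training errors. It interpolates whenever interpolation is possible. Let $f_{-G}$ be the lexicographically first simplest fit to the training examples outside $G$.

\begin{theorem}[Local Occam's razor]\label{thm:occam}
For every distribution with binary labels, with probability at least $1-\delta$, the following holds for every simplest fit $\hat f$ to $S$, every group $G$, and every network $g$ that classifies all training examples in $G$ correctly:
\[
\Pr[\hat f\text{ misclassifies }(X,Y)\mid X\in G]\le\frac{C\big(K(G)+K(g\mid f_{-G})+\log(nb/\delta)\big)}{n_G}.
\]
\end{theorem}

Since $K(g\mid f_{-G})\le K(g)+O(1)$, noise memorized elsewhere does not spread to a simple clean group. The conditional complexity also shows a benefit of joint training. A rare group pays only for the part of its rule that is missing from the model learned on the other examples.

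\textbf{Why a group cannot be overfitted.} Let $D$ be the examples outside $G$. Let $\kappa(f)$ be the amount by which $L_D(f)/\lambda+K(f)$ exceeds its minimum. Up to an additive constant, \eqref{eq:obj} is the training loss on $G$ plus $\lambda\kappa(f)$. So $\kappa$ is the regularizer that the group actually experiences, and it does not depend on the labels in the group. We prove that at most $2^u\,\mathrm{poly}(nb)$ networks have $\kappa\le u$ in the relevant range of $u$, so $\kappa$ controls overfitting as a code length would. Patching shows that every simple rule on $G$ is available at a small value of $\kappa$.

\subsection{A Code with a Polynomial-Time Decoder}\label{sec:key}

The argument uses two abilities of the universal code: it can apply a patch, and it can replace a long description by a short seed. We now build a code that has just these two instructions.

Let $M$ be the smallest power of two with $M\ge1024\,nb$. A \emph{word} is a bit string
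\[
w=1P_1\,1P_2\cdots1P_\nu\,0\,j\,k\,z .
\]
Here $P_1,\dots,P_\nu$ are patches ($\nu\ge0$), the integers $j,k\in\{0,\dots,M-1\}$ take $\log M$ bits each, and the seed $z$ has $k$ bits. No word is a proper prefix of another. A \emph{key} is a list of affine maps $H_{r,j}:\mathbb F_2^M\to\mathbb F_2^M$ for $1\le r\le M$ and $0\le j<M$. Algorithm~\ref{alg:dec} turns a word and a number of rounds $0\le r\le M$ into a network, in time polynomial in $M$ and $|w|$. The regularizer is
\[
\Okey(f)=\min\{r+|w|:\Dec_r(w)=f\},\qquad\min\emptyset=\infty .
\]

\begin{algorithm}[h]
\caption{The decoder $\Dec_r(w)$}\label{alg:dec}
\begin{algorithmic}[1]
\Require A number of rounds $r$ and a word $w=1P_1\cdots1P_\nu\,0\,j\,k\,z$
\If{$r\ge1$ and some word $w'$ is a prefix of $H_{r,j}(z0^{M-k})$}
\State $f\gets\Dec_{r-1}(w')$
\Else
\State $f\gets$ the constant network $1/2$
\EndIf
\State \Return $P_1P_2\cdots P_\nu f$
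\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:key}
Fix $n,d,p$ and an exp-concave loss, and let $\lambda=16$. All but a $2^{-M/2}$ fraction of keys have the following property. For every distribution, with probability at least $1-\delta$, every $\varepsilon$-minimizer $\hat f$ of \eqref{eq:obj} with $\Omega=\Okey$ satisfies
\[
R_G(\hat f)\le R_G(g)+\frac{48\big(|G|+|g|+4\log M+5+\log(1/\delta)\big)+2\varepsilon}{n_G}
\]
simultaneously for all groups $G$ and all networks $g$.
\end{theorem}

The key is chosen once. It then works for all distributions, including those chosen with knowledge of the key. Training is a search over pairs $(r,w)$ with $r+|w|\le M$, and each candidate network can be evaluated in polynomial time. We make no claim that the search itself is efficient.

\section{Comparison with Standard Regularizers}

We now show that the usual penalties have no such guarantee. In this section weights may be real, and $\Omega\ge0$ is defined on some class of networks $f:\mathbb R^d\to[0,1]$. For a matrix $A$, the network $f\circ A$ is obtained by multiplying the input weights by $A$.

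\textbf{Baselines.} We consider two families.

(1) $\Omega$ is \emph{size-like} if rewiring the inputs is free. That is, for every $A\in\{0,1\}^{d\times d}$ with at most one $1$ in each row, $f\circ A$ is in the class and $\Omega(f\circ A)\le\Omega(f)$. Examples are the number of neurons, the number of nonzero weights, the $\ell_1$ norm and the $\ell_1$ path norm.

(2) $\Omega$ is \emph{norm-like} if $\inf\Omega=0$ and, for every $A$, the network $f\circ A$ is in the class and $\Omega(f\circ A)\le\max(1,\|A\|_{\rm op}^2)\,\Omega(f)$. Examples are weight decay, products of spectral or Frobenius norms, and the global Lipschitz constant.

In all these examples, any architecture with a dense input layer is allowed.

\textbf{Setting.} Let $1\le J\le n/2$, $d=2J+1$, $p=\lceil\frac12\log n\rceil$ and $\eta=2^{-p}$. In the standard basis $e_0,\dots,e_{2J}$, put $u_j=e_{2j-1}+e_{2j}$ and $v_j=e_{2j-1}-e_{2j}$. The \emph{rare noisy group} has mass $J/n$. It is uniform on the $J$ points $e_0+v_j$, and its labels are fair coins. The \emph{frequent clean group} has the remaining mass. It is uniform on the $4J$ points $\pm u_j$ and $\pm\eta u_j$, with label $1$ for the plus sign and $0$ for the minus sign. Let $\mathcal E_{\rm rare}$ and $\mathcal E_{\rm freq}$ be the excess risks over the Bayes predictor on the two groups, under the squared loss.

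\begin{theorem}\label{thm:lower}
In this setting, with probability $1-O(1/J)$, the following holds for every size-like or norm-like $\Omega$, every $\lambda>0$ and every minimizer $\hat f$ of \eqref{eq:obj}:
\[
\max\{\mathcal E_{\rm rare}(\hat f),\ \mathcal E_{\rm freq}(\hat f)\}\ge1/4000 .
\]
\end{theorem}

\textbf{Result.} The statement holds for all $\lambda$ at once, so tuning on a validation set cannot help. Yet the two groups are distinguished by the single coordinate $x_0$. The Bayes predictor is constant on the rare group, and on the frequent group it is a clipped linear function with a plain encoding of $O(J\log n)$ bits. For $J=\lfloor\sqrt n\rfloor$, Theorems~\ref{thm:main} and~\ref{thm:key} therefore give exact minimizers an excess risk of $O(n^{-1/2}\log n)$ on both groups, with probability tending to one.

\section{Related Work}

\textbf{Adaptive regularization.} Our question comes from \citet{cao2021}. Theorem~\ref{thm:lower} proves a version of their diagnosis for networks of any depth, and Theorems~\ref{thm:main} and~\ref{thm:key} show that it does not extend to all uniform regularizers. \citet{sagawa2020} analyze a related memorization of minority groups by minimum-norm linear classifiers. Local rates for a global procedure are known for specific smoothness classes, for example for Lipschitz least squares \citep{schmidthieber2024} and for certain posteriors \citep{rockova2024}. Those results localize to spatial neighborhoods, whereas our groups need no geometric structure.

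\textbf{Multi-group learning.} \citet{rothblum2021} formulate the goal of competing with the best predictor on each of many overlapping groups. Known solutions use sleeping experts \citep{freund1997,tosh2022}, repeated patching \citep{tosh2022,globus2022}, or calls to an optimization oracle \citep{okoroafor2026}. Sleeping experts already give fast rates for exp-concave losses, so we do not claim a faster rate than purpose-built algorithms. What is new is that minimizing one fixed regularized loss suffices.

Two earlier results concern plain minimization. \citet{ardeshir2026} minimize the empirical risk over a class built from a given family of groups, assuming that every group in the family is realizable. \citet{blasiok2024}, the closest work, show by patching that size-regularized minimizers of the \emph{population} loss are multicalibrated. They leave sample complexity aside. Theorem~\ref{thm:lower} shows that, on a sample, their regularizer can fail on a simple group with polynomially many examples.

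\textbf{Description length.} Theorems~\ref{thm:main} and~\ref{thm:occam} localize the guarantees of \citet{barron1991} and \citet{blumer1987}. \citet{manoj2023} study the overall error of the shortest interpolating program. \citet{lattimore2011} show that the normalized Solomonoff mixture eventually predicts computable subpatterns of an arbitrary sequence. That is an asymptotic and sequential relative of Theorem~\ref{thm:occam}, for a mixture instead of a minimizer.

\textbf{Proof techniques.} The principle that many descriptions imply a shorter one comes from algorithmic statistics \citep{vv2004,vv2010}, and Lemma~\ref{lem:mark} is a version of the online covering argument used there. We apply it to the data outside a group in order to prove generalization inside the group. The keyed code draws on bits-back and random coding of weights \citep{hinton1993,havasi2019} and on the union bound of \citet{newman1991}. Comparing with a midpoint to obtain leading constant one follows \citet{audibert2007} and \citet{kanade2024}.

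\section{Conclusion}

For bounded exp-concave losses and finite-precision data, a single description-length penalty learns each group at a rate set by that group's own size and complexity. The standard size and norm penalties do not, because capacity bought for one group can be reused to memorize another. Data-dependent methods such as HAR can be viewed as repairing this defect of the penalty. It remains open whether a penalty suited to gradient-based training can have the same guarantee.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:key}}

Both theorems follow from one statement about abstract regularizers. In this appendix $\lambda$ is any power of two, possibly smaller than one, and $M$ is the smallest power of two with $M\ge64\,nb\max(\lambda,1/\lambda)$. For $\lambda=16$ this agrees with Section~\ref{sec:key}. Note that $M\ge256$, $nb\le M/64$ and $n/\lambda\le M/64$. There are at most $2^{nb+1}$ datasets with at most $n$ examples. For such a dataset $D$, write
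\[
F_D(f)=L_D(f)/\lambda+\Omega(f),\qquad F_D^*=\min_fF_D(f).
\]
The regularizers considered here take values in $\mathbb N\cup\{\infty\}$, are finite somewhere, and have finite sublevel sets. Hence the minimum is attained.

\begin{definition}
Let $\omega$ be a function on networks with $\sum_f2^{-\omega(f)}\le1$, and let $\gamma\ge1+\log M$. A regularizer $\Omega$ is \emph{$(\omega,\gamma)$-local} if it has the following two properties.
\begin{itemize}
\item[\textup{(A)}] For every network $f$ and patch $P=(G,g,\alpha)$, we have $\Omega(Pf)\le\Omega(f)+\omega(G)+\omega(g)+\gamma$.
\item[\textup{(B)}] For every dataset $D$ with at most $n$ examples and every integer $0\le u\le M/2$, at most $2^{u+\gamma}$ networks satisfy $F_D(f)\le F_D^*+u$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:general}
Let $\ell$ be exp-concave, let $\lambda\ge16$, and let $\Omega$ be $(\omega,\gamma)$-local. With probability at least $1-\delta$, all $\varepsilon$-minimizers $\hat f$, groups $G$ and networks $g$ satisfy
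\[
n_G\big(R_G(\hat f)-R_G(g)\big)\le3\lambda\big(\omega(G)+\omega(g)+\gamma+\log(1/\delta)\big)+2\varepsilon .
\]
\end{theorem}

Theorem~\ref{thm:main} follows by combining this with Lemma~\ref{lem:K} below, and Theorem~\ref{thm:key} by combining it with Lemma~\ref{lem:key}.

\subsection{Proof of Theorem~\ref{thm:general}}

The first lemma is a generalization bound on one group. It holds for any loss with values in $[0,1]$.

\begin{lemma}\label{lem:dev}
Assume \textup{(B)}. Fix a group $G$ of positive probability, a function $\psi(x,y)\in[0,1]$, and $s\in(0,1/2]$. Let $D$ be the part of $S$ outside $G$, and put $\kappa(f)=F_D(f)-F_D^*$ and $\Delta_f(x,y)=\ell(f(x),y)-\psi(x,y)$. Define
\[
\mu(f)=\E[\Delta_f\mid X\in G],\qquad U(f)=\sum_{x_i\in G}\Delta_f(x_i,y_i),\qquad V(f)=\sum_{x_i\in G}\Delta_f(x_i,y_i)^2 .
\]
With probability at least $1-\delta'$, every $f$ with $\kappa(f)\le M/2$ satisfies
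\[
n_G\,\mu(f)\le U(f)+sV(f)+\frac{\ln2}{s}\big(\kappa(f)+2\gamma+\log(1/\delta')\big).
\]
\end{lemma}

\begin{proof}
Condition on which examples fall in $G$, and on $D$. Then $\kappa$ is a fixed function, and the $n_G$ examples in $G$ are i.i.d.\ from the conditional distribution. For a fixed $f$,
\[
\E\prod_{x_i\in G}\big(1-s\Delta_f(x_i,y_i)\big)=(1-s\mu(f))^{n_G}\le e^{-sn_G\mu(f)} .
\]
Since $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$, the variable $Z_f=\exp\big(sn_G\mu(f)-sU(f)-s^2V(f)\big)$ has mean at most one.

For each integer $0\le u\le M/2$, at most $2^{u+\gamma}$ networks have $\kappa(f)\le u$, and there are at most $M$ such integers. By Markov's inequality and a union bound, with probability at least $1-\delta'$ we have $Z_f\le2^{u+\gamma}M/\delta'$ for all these pairs $(u,f)$. Take $u=\lceil\kappa(f)\rceil$, take logarithms, and use $1+\log M\le\gamma$.
\end{proof}

Apply the lemma to every pair $(G,g)$, with $\psi(x,y)=\ell(g(x),y)$, $s=1/9$ and $\delta'=\delta2^{-c}$, where $c=\omega(G)+\omega(g)$. The failure probabilities sum to at most $\delta$. Work on the complementary event and fix $G$, $g$ and $\hat f$. We may assume $\varepsilon\le n$, since otherwise the claim is trivial. Write $\kappa,U,V$ for the values at $\hat f$, and let $f_0$ minimize $F_D$.

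\emph{The lemma applies to $\hat f$.} We have
\begin{equation}\label{eq:range}
F_D(\hat f)\le F_S(\hat f)\le F_S(f_0)+\varepsilon/\lambda\le F_D^*+2n/\lambda ,
\end{equation}
so $\kappa\le M/2$. Since $9\ln2\le\lambda/2$, the lemma gives
\begin{equation}\label{eq:dev}
n_G\big(R_G(\hat f)-R_G(g)\big)\le U+\frac V9+\frac\lambda2\kappa+\frac\lambda2\big(2\gamma+c+\log(1/\delta)\big).
\end{equation}

\emph{First comparison.} Patch $f_0$ with $(G,g,1)$. The result has the loss of $g$ on $G$ and the loss of $f_0$ outside $G$. By (A) and the near-optimality of $\hat f$,
\begin{equation}\label{eq:first}
U+\lambda\kappa\le\lambda(c+\gamma)+\varepsilon .
\end{equation}

\emph{Second comparison.} Let two predictions have losses $\ell_1$ and $\ell_2$, and put $\Delta=\ell_1-\ell_2$. By exp-concavity, the loss of their midpoint is at most
\[
-\ln\frac{e^{-\ell_1}+e^{-\ell_2}}2=\ell_1-\frac\Delta2-\ln\cosh\frac\Delta2\le\ell_1-\frac\Delta2-\frac{\Delta^2}9 .
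\]
The last step uses $\ln\cosh v\ge v^2/2-v^4/12$ and $|\Delta|\le1$. So patching $\hat f$ with $(G,g,1/2)$ changes the training loss by at most $-U/2-V/9$. By (A) and near-optimality,
\begin{equation}\label{eq:second}
U/2+V/9\le\lambda(c+\gamma)+\varepsilon .
\end{equation}

Adding half of \eqref{eq:first} to \eqref{eq:second} gives $U+V/9+\lambda\kappa/2\le\frac32\lambda(c+\gamma)+\frac32\varepsilon$. Substituting this into \eqref{eq:dev} proves the theorem. \qed

\subsection{Kolmogorov Complexity Is Local}

\begin{lemma}\label{lem:mark}
Let $N\ge1$ sets and integers $1\le s\le i$ be given. At most $2^i$ distinct items arrive one at a time. There is a deterministic online algorithm, using only membership tests, that marks at most $2^{i-s+1}$ items, such that every set receiving more than $2^s\ln(2N)$ items contains a marked item.
\end{lemma}

\begin{proof}
Let $\rho=2^{-s}$. Call a set \emph{open} if it contains no marked item, and let $m(\mathcal A)$ be the number of items received so far by the set $\mathcal A$. Define
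\[
\Phi=\frac1N\sum_{\mathcal A\text{ open}}(1-\rho)^{-m(\mathcal A)}+\frac{\#\text{marked}-\rho\cdot\#\text{arrived}}{\rho2^i}.
\]
Initially $\Phi=1$. If a new item were marked with probability $\rho$, both terms would be unchanged in expectation. So one of the two decisions does not increase $\Phi$, and the algorithm takes that decision. Thus $\Phi\le1$ at all times.

The first term is nonnegative, so $\#\text{marked}\le2\rho2^i$. The second term is at least $-1$, so every open set has $(1-\rho)^{-m(\mathcal A)}\le2N$. This implies $m(\mathcal A)\le\ln(2N)/\rho$.
\end{proof}

\begin{lemma}\label{lem:K}
For every loss, the regularizer $K$ is $(K,\gamma)$-local with $\gamma=O(\log M+K(\ell))$.
\end{lemma}

\begin{proof}
The network $Pf$ is computable from $f,G,g,\alpha,d,p$. Hence
\[
K(Pf)\le K(f)+K(G)+K(g)+O(\log b),
\]
which is (A).

For (B), the constant network shows that $F_D^*\le n/\lambda+O(1)$. Fix a power of two $M'$ with $M\le M'=O(M)$ such that $F_D^*+M/2\le M'$ for all $D$. From $D$ and $f$ we can compute an integer $\tilde L_D(f)$ with $L_D(f)/\lambda\le\tilde L_D(f)\le L_D(f)/\lambda+2$. Consider the decidable sets
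\[
\mathcal A_{D,t}=\{f:\tilde L_D(f)\le t\},
\]
indexed by \emph{all} datasets $D$ with at most $n$ examples and all integers $0\le t\le M'+2$. Their number is $N\le2^{nb+1}(M'+3)$, so $\ln(2N)\le M'$.

For $1\le s\le i\le M'$, enumerate the networks with $K\le i$, of which there are at most $2^i$, and run Lemma~\ref{lem:mark} on them. This process is specified by the loss and by $n,d,p,\lambda,M',i,s$. It does not depend on any particular dataset. A marked network is determined by the process and by its rank among the marked networks, which takes $i-s+1$ bits. So every marked network satisfies
\begin{equation}\label{eq:marked}
K(f)\le i-s+C_1(\log M+K(\ell)).
\end{equation}

Let $\gamma$ be an integer larger than $2+2\log M'+C_1(\log M+K(\ell))$, and large enough for (A). Suppose that, for some $D$ and $u$, more than $2^{u+\gamma}$ networks have $F_D\le F_D^*+u$. Their complexities lie in $\{1,\dots,M'\}$, so more than $2^{u+\gamma}/M'$ of them share one complexity $i$. All of these belong to $\mathcal A_{D,t}$ with $t=\lfloor F_D^*+u-i\rfloor+2$.

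Put $s=u+\gamma-2\log M'\ge1$. Then $\mathcal A_{D,t}$ contains more than $2^sM'\ge2^s\ln(2N)$ networks with $K\le i$. In particular $s\le i$, and $\mathcal A_{D,t}$ contains a marked network $f$. By \eqref{eq:marked},
\[
F_D(f)\le t+K(f)\le F_D^*+2-\gamma+2\log M'+C_1(\log M+K(\ell))<F_D^* ,
\]
which is a contradiction.
\end{proof}

\subsection{The Keyed Code Is Local}

\begin{lemma}\label{lem:key}
For all but a $2^{-M/2}$ fraction of keys, $\Okey$ is $(|\cdot|,\,4\log M+5)$-local.
\end{lemma}

\begin{proof}
Writing $1P$ in front of a word applies the patch $P$ to the decoded network and adds $|G|+|g|+2$ bits. This gives (A) for every key.

For (B), draw the maps $H_{r,j}$ independently and uniformly. For a dataset $D$ and integers $0\le r<M$, $1\le i\le M$ and $0\le t\le M$, let
\[
\mathcal W=\mathcal W(D,r,i,t)=\{\text{words }w\text{ of length }i:L_D(\Dec_r(w))\le\lambda t\}.
\]
This set depends only on the maps with first index at most $r$. Condition on those maps, and suppose $|\mathcal W|\ge4$. Put $k=i+1-\lfloor\log|\mathcal W|\rfloor$, so that $1\le k\le M-1$.

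For a fixed $j$, the strings $H_{r+1,j}(z0^{M-k})$ with $z\in\{0,1\}^k$ are uniform and pairwise independent. The number of them with a prefix in $\mathcal W$ has mean $2^{k-i}|\mathcal W|\ge2$, and its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$. So it is zero for all $M$ values of $j$ with probability at most $2^{-M}$. By a union bound, this happens for some $(D,r,i,t)$ with probability at most
\[
2^{nb+1}M^2(M+1)\,2^{-M}\le2^{-M/2}.
\]

Fix a key for which it never happens. If $|\mathcal W|\ge4$, then some word without patches, of length $1+2\log M+k$, decodes in $r+1$ rounds to a network with $L_D\le\lambda t$. Hence $F_D^*\le t+(r+1)+(1+2\log M+k)$, which rearranges to
\begin{equation}\label{eq:count}
\log|\mathcal W|\le t+r+i-F_D^*+2\log M+4 .
\end{equation}

The constant network gives $F_D^*\le n/\lambda+1+2\log M\le M/2$. Let $f$ satisfy $F_D(f)\le F_D^*+u\le M$. Take a description $(r,w)$ that attains $\Okey(f)$, and let $i=|w|$. Then $r+i\le M$, and $w\in\mathcal W(D,r,i,t)$ with $t=\lceil F_D^*+u-r-i\rceil\in[0,M]$. By \eqref{eq:count}, this set has at most $2^{u+2\log M+5}$ elements, and the same bound is trivial if it has fewer than four. Summing over the at most $M^2$ pairs $(r,i)$ proves (B).
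\end{proof}

\section{Proofs of Theorem~\ref{thm:occam} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:occam}]
Let $\ell$ be the zero-one loss and $\Omega=K$. For a binary-labeled dataset $D$ with at most $n$ examples, the table of majority labels has the fewest possible errors, and it is computed by a network with $K\le C_0nb$. Let $\lambda$ be the largest power of two with $\lambda C_0nb<1$. One additional error then costs more than the whole penalty of this network, so the minimizers of $F_D$ are exactly the simplest fits to $D$. Moreover $\log M=O(\log(nb))$, and Lemma~\ref{lem:K} gives (B) with $\gamma=O(\log(nb))$.

Apply Lemma~\ref{lem:dev} to every group $G$, with $\psi=0$, $s=1/2$ and $\delta'=\delta2^{-K(G)}$. Suppose that $g$ is correct on the training examples in $G$, and let $P=(G,g,1)$. Then $\hat f$ is also correct on these examples, since otherwise $P\hat f$ would have fewer errors. Hence $U(\hat f)=V(\hat f)=0$.

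As in \eqref{eq:range}, $\kappa(\hat f)\le M/2$. The inequality $F_S(\hat f)\le F_S(Pf_{-G})$ gives
\[
\kappa(\hat f)\le K(Pf_{-G})-K(f_{-G})\le K(G)+K(g\mid f_{-G})+O(\log b).
\]
Lemma~\ref{lem:dev} now yields $n_GR_G(\hat f)\le2\ln2\,\big(\kappa(\hat f)+2\gamma+K(G)+\log(1/\delta)\big)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Work on the event of Theorem~\ref{thm:main}. Constants may depend on $\beta,B,d$. We have $K(G)+K(\ell)+\log b=O(\log n)$, and rounding an input does not change its membership in $G$.

Let $\mathrm{kl}(a,a')=\int_a^{a'}(\sigma(v)-\sigma(a))\,dv$ be the Kullback--Leibler divergence between Bernoulli laws with logits $a$ and $a'$. It increases as $a'$ moves away from $a$. Since $\ln\sigma'$ is $1$-Lipschitz,
\begin{equation}\label{eq:kl}
\frac{\sigma'(a)}{2e}\min\{1,(a-a')^2\}\le\mathrm{kl}(a,a')\le\frac{\sigma'(a)}2\,e^{|a-a'|}(a-a')^2 .
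\end{equation}
For the same reason, $I(x)\ge I_G/C$ on $G$.

Put $\tau=\min\{1,(\Lambda/(n_GI_G))^{\beta/(2\beta+d)}\}\ge n^{-1/2}$. We use the Kolmogorov--Tikhomirov net for a H\"older ball \citep[proof of Theorem~2.7.1]{vdvw}. It rounds the Taylor coefficients on a grid of mesh of order $\tau^{1/\beta}$ and has uniform error $O(\tau)$. The rounded coefficients at one grid point leave an explicit list of $O(1)$ choices at a neighboring point. The parameters of the construction, the first coefficients and the additive constant take $O(\log n)$ bits. So a program of length $O(\tau^{-d/\beta}+\log n)$ computes a function $h$ of the rounded input with $|h-h^\star|\le C\tau$ on $G$.

Clip $\sigma(h)$ to $[\iota,1-\iota]$, which can only move it toward $\sigma(h^\star)$. Round the corresponding network output to precision $\iota/n$, which changes the negative log-likelihood by at most $2/n$. Let $g$ be the network of the resulting table, so that $K(g)=O(\tau^{-d/\beta}+\log n)$.

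For every network, $\Lambda R_G$ is its mean divergence from the truth on $G$ plus a term that does not depend on the network. Theorem~\ref{thm:main} and the upper bound in \eqref{eq:kl} therefore give
\[
\E_X[\mathrm{kl}(h^\star,\hat h)\mid X\in G]\le CI_G\tau^2+\frac{C\Lambda\big(\tau^{-d/\beta}+\log(n/\delta)\big)}{n_G}.
\]
Substitute $\tau$, apply the lower bound in \eqref{eq:kl}, and divide by $I_G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\textbf{The event.} Let $m_j$ be the number of training examples at $e_0+v_j$, and let $T_j$ be the sum of their signs $\xi_i=2y_i-1$. Put $m=\sum_jm_j$ and $Z=\sum_j(2|T_j|-m_j)$. We claim that, with probability $1-O(1/J)$,
\begin{equation}\label{eq:event}
Z-4\ge0.3J\qquad\text{and}\qquad\sum_jT_j^2\le1.1J .
\end{equation}

The count $m_j$ is binomial with parameters $n$ and $1/n$. Given $m_j=0,1,2,3$, the mean of $2|T_j|-m_j$ is $0,1,0,0$. Given $m_j=k\ge4$, it is at least $3-k\ge-\binom k4$, because the mean of $|T_j|$ is nondecreasing in $k$. Therefore
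\[
\frac{\E Z}{J}\ge\Pr[m_j=1]-\E\binom{m_j}4\ge\frac1e-\frac1{24}>0.32 .
\]
Resampling one example changes $Z$ by at most $6$. It does not change $Z$ unless the old or the new example is rare, which has probability at most $2J/n$. The Efron--Stein inequality gives $\mathrm{Var}\,Z\le36J$.

Next, $m$ has mean $J$ and variance at most $J$. The difference $\sum_jT_j^2-m$ is twice the sum of $\xi_i\xi_{i'}$ over pairs of examples at a common rare point. It has mean zero and variance $4\binom n2J/n^2\le2J$. Chebyshev's inequality now proves \eqref{eq:event}. This event does not involve $\Omega$ or $\lambda$, and we assume it from here on.

\textbf{A competitor that memorizes.} Let $\hat f$ be a minimizer. Let $\zeta_j\in\{\pm1\}$ be the sign of $T_j$, with $\zeta_j=1$ if $T_j=0$. Put $s=1$ in the size-like case and $s=\eta$ in the norm-like case. Define a linear map by
\[
Ae_0=0,\qquad Au_j=u_j,\qquad Av_j=\zeta_js\,u_j ,
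\]
and let $f'=\hat f\circ A$. Then $f'=\hat f$ on the frequent group.

For $s=1$, the map $A$ erases $x_0$ and overwrites one coordinate of each pair with the other. So in the size-like case $\Omega(f')\le\Omega(\hat f)$. For $s=\eta$, we have $\|A\|_{\rm op}^2=1+\eta^2\le1+1/n$. Comparison with networks of arbitrarily small penalty gives $\lambda\Omega(\hat f)\le n/2$ in the norm-like case. In both cases,
\begin{equation}\label{eq:cheap}
\lambda\Omega(f')\le\lambda\Omega(\hat f)+1/2 .
\end{equation}

\textbf{Comparing the losses.} For a network $f$, put
\[
r_j(f)=2f(e_0+v_j)-1,\qquad Q(f)=\sum_j\big(m_jr_j(f)^2-2T_jr_j(f)\big).
\]
The training loss of $f$ on the rare group is $(Q(f)+m)/8$. Since $\hat f$ is a minimizer, \eqref{eq:cheap} gives $Q(\hat f)\le Q(f')+4$.

Let $\mathcal E$ be the larger of the two excess risks of $\hat f$. We have $\sum_jr_j(\hat f)^2=8J\,\mathcal E_{\rm rare}(\hat f)$, so by the Cauchy--Schwarz inequality,
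\[
Q(\hat f)\ge-2\sqrt{1.1J}\,\sqrt{8J\mathcal E}.
\]
Next write $r_j(f')=\zeta_j(1-\theta_j)$ with $\theta_j\in[0,2]$. Then $\theta_j^2/8$ is the loss of $\hat f$ at the frequent point $\zeta_jsu_j$, which has conditional mass $1/(4J)$. Hence $\sum_j\theta_j^2\le32J\mathcal E$, and
\[
Q(f')\le\sum_j\big(m_j-2|T_j|+2|T_j|\theta_j\big)\le-Z+2\sqrt{1.1J}\,\sqrt{32J\mathcal E}.
\]
Combining these bounds, and using $\sqrt8+\sqrt{32}=\sqrt{72}$, we obtain
\[
0.3J\le Z-4\le2\sqrt{1.1J}\,\sqrt{72J\mathcal E}.
\]
Thus $\mathcal E\ge0.09/316.8>1/4000$. \qed

\end{document}
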